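# On the Number of Second-Order Cones Needed to Express Bound Constraints

Claude

*Autonomous unpublished manuscript*

We ask how many second-order cones, of unrestricted dimensions, are needed to replace the bound constraints of a second-order cone program. For the set given by $\|x\|_2\le x_0\le\sqrt k$ and $|x_i|\le1$, $i=1,\dots,n$, with integers $n,k\ge2$, an exact formulation with $O(k^2\log k\log n)$ cones is constructed, and $\Omega(\min\{n,k^2\log n/\log k\})$ cones are shown to be necessary. If $k^2\ge8n$, every formulation has at least $n$ cones. If the bounds may be exceeded by a factor $1+\varepsilon$, $0<\varepsilon\le1$, then $O(\varepsilon^{-2}k\log n)$ cones suffice. For the cube alone, the best approximation factor with $N\le n$ cones lies between $\sqrt{n/N-1}$ and $\sqrt{\lceil n/N\rceil}$. We also prove that a centrally symmetric convex body described by $N$ cones is within a factor $\sqrt{2N}$ of an ellipsoid, whatever its dimension.

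## 1. Introduction

Mu and Zhang [1] study the convex quadratic second-order cone program

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\in K\cap\Omega,\tag{1}$$

where $\Omega=\{x: l\le x\le u\}$ is a box and $K$ is a product of second-order cones

$$K^d=\{(\bar z,z_0)\in\mathbb R^{d-1}\times\mathbb R:\ \|\bar z\|_2\le z_0\}.$$

To pass (1) to an interior-point solver, they absorb the whole quadratic term into one extra cone, while each bound remains a separate inequality. Can a few cones of large dimension absorb the bounds as well? The count matters because the iteration bounds of interior-point methods depend on the number of cones and not on their dimensions [2].

The answer depends on how the box meets the cone. Our model for one block of $K\cap\Omega$ is

$$F(n,k)=\{(x,x_0)\in\mathbb R^n\times\mathbb R:\ \|x\|_2\le x_0\le\sqrt k,\ \ \|x\|_\infty\le1\},\tag{2}$$

where $k$ is a positive integer. At most $k$ of the bounds on $x$ can be active together. The test problems of [1] have $k=1$, and then these bounds are redundant. For $k\ge n$, the vector $x$ ranges over the whole cube.

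Formulations with auxiliary variables, called lifts, correspond to factorizations of slack matrices [3, 4]. The $n$-cube is known to need $2n$ linear inequalities [5]. Much less is known for second-order cones of unrestricted dimensions, because counting dimensions gives nothing.

- Chains of faces [6] show that the cube needs about $n/2$ cones. For (2), they give a bound of order $\min\{n,k\}$.
- Fawzi [7] and Saunderson [8] found obstructions from neighborliness. Applied to (2) with $k\ge2$, Lemma 4.4 of [8] gives a bound of order $\log\log n$.
- Self-concordance [9] places a convex body described by $N$ cones within a factor $O(N)$ of an ellipsoid. John's theorem [10] gives the square root of the dimension for symmetric bodies.

We know of no earlier exact formulation of (2) with $o(n)$ cones, even for $k=2$.

In this paper, the number of cones needed for (2), with $n,k\ge2$, is determined up to a factor $O(\log^2k)$. It is $\Theta(\log n)$ for fixed $k$, and it is between $n$ and $n+2$ once $k^2\ge8n$. Section 3 gives the formulation and extends it to boxes symmetric about the axis of the cone. Section 4 gives the lower bounds. Section 5 treats approximations, for which the dependence on $k$ becomes linear. It also improves the factor $O(N)$ above to $\sqrt{2N}$ for symmetric bodies.

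Several ideas come from other subjects. The formulation splits a vector over overlapping groups, as in the latent group Lasso [11], and the groups come from two-level hashing [12]. The lower bounds adapt arguments for cover-free families [13, 14]. The gap between $k^2$ and $k$, and the use of expanders, parallel results on membership data structures [15]. Lemma 8 combines the nuclear norm argument of [16] with a rescaling in the spirit of [17, 18].

## 2. Lifts over Second-Order Cones

This section fixes the measure of size and recalls the factorization lemma.

A *lift* of a convex set $C$ is a representation $C=\pi(\mathcal K\cap\mathcal L)$. Here $\pi$ is an affine map, $\mathcal L$ is an affine subspace, and $\mathcal K=\prod_jK_j$ is a product of $N$ second-order cones of arbitrary dimensions at least $2$ and $p$ half-lines.

Since $K^2$ is isomorphic to a product of two half-lines, we define the *cost* of the lift as $N+p/2$. The least cost is denoted by $\operatorname{soc}(C)$. The description (2) has cost $n+3/2$, and taking an affine image does not increase the cost.

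We write $[n]=\{1,\dots,n\}$ and

$$I_n=[-1,1]^n,\qquad B(n,k)=\{x\in I_n:\|x\|_2^2\le k\}.$$

Thus $B(n,k)$ is the projection of $F(n,k)$ onto the variable $x$. Recall that a proper face of a second-order cone is a ray or $\{0\}$. In particular, two distinct proper faces meet only in $0$.

**Lemma 1** (see [4, 8]). *Let $C$ be bounded, contain at least two points, and have a lift over $\mathcal K$. There are vectors $\xi(x)\in\mathcal K$ for $x\in C$, and $\eta(g)\in\mathcal K$ for affine functions $g\ge0$ on $C$, such that*

$$g(x)=\sum_j\langle\xi_j(x),\eta_j(g)\rangle.\tag{3}$$

*Every term of this sum is nonnegative.*

*Proof.* Let $\xi(x)$ be any preimage of $x$ in $\mathcal K\cap\mathcal L$, and let $\mathcal K'$ be the smallest face of $\mathcal K$ containing $\mathcal K\cap\mathcal L$. This face is a product of second-order cones and rays, so it is self-dual in its span. Moreover, $\mathcal L$ meets its relative interior. Conic duality therefore represents $g-\inf_Cg$ in the form (3), with a vector of $\mathcal K'$.

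If $\ell$ is linear and nonconstant on $C$, then $\ell-\inf_C\ell$ and $\sup_C\ell-\ell$ have such representations, and their sum is a positive constant. So the constant $\inf_Cg\ge0$ has one too. The terms are nonnegative because each $K_j$ is self-dual. □

## 3. An Exact Formulation with Few Cones

In this section, we construct a set between $B(n,k)$ and $I_n$ that has a cheap lift. Such a set can replace the bounds in (2).

Let $\mathcal J$ be a family of subsets of $[n]$, called *cells*, with repetitions allowed. Let $C(\mathcal J)$ be the set of $x$ for which there are numbers $\alpha_J$ and vectors $a_J$, supported in $J$, with

$$x=\sum_{J\in\mathcal J}a_J,\qquad\|a_J\|_2\le\alpha_J\ \ (J\in\mathcal J),\qquad\sum_{J\ni i}\alpha_J=1\ \ (i\in[n]).\tag{4}$$

This lift costs at most $|\mathcal J|$. Also $C(\mathcal J)\subseteq I_n$, because $|x_i|\le\sum_{J\ni i}\alpha_J=1$.

**Lemma 2.** *Let $x\in B(n,k)$ and $H=\{i:x_i^2>1/8\}$. Suppose that weights $\alpha_J\ge0$ satisfy $\sum_{J\ni i}\alpha_J=1$ for all $i$, together with the following conditions:*

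*(a) $|J\cap H|\le1$ whenever $\alpha_J>0$;*

*(b) $\sum_{J\supseteq\{i,i'\}}\alpha_J\le1/(16k)$ whenever $i\ne i'$.*

*Then $x\in C(\mathcal J)$.*

*Proof.* Write $x_J$ for the restriction of $x$ to $J$. Call $J$ *clean* if $J\cap H=\emptyset$ and $\|x_J\|_2\le1/2$. For $i\notin H$, condition (b) gives

$$\sum_{J\ni i}\alpha_J\|x_{J\setminus\{i\}}\|_2^2\le\frac{\|x\|_2^2}{16k}\le\frac1{16}.$$

Hence the cells $J\ni i$ with $\|x_{J\setminus\{i\}}\|_2^2\le1/8$ have total weight at least $1/2$. All of them are clean. So the total weight $c_i$ of the clean cells containing $i$ is at least $1/2$.

Define the vectors $a_J$ as follows.

- If $J$ is clean, put $a_J(i)=\alpha_Jx_i/c_i$ for $i\in J$.
- If $J\cap H=\{h\}$, put $a_J=\alpha_Jx_he_h$, where $e_h$ is the $h$th unit vector.
- Otherwise, put $a_J=0$.

In each case $\|a_J\|_2\le\alpha_J$. The $i$th coordinates sum to $x_i$, by the definition of $c_i$ if $i\notin H$, and by (a) if $i\in H$. □

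**Theorem 3.** *For all integers $n,k\ge2$, there is a family $\mathcal J$ of $O(k^2\log k\log n)$ cells with $B(n,k)\subseteq C(\mathcal J)\subseteq I_n$.*

*Proof.* Set

$$R=\lceil2\ln(64k)\rceil,\qquad T=\Big\lceil\frac{256k\ln n}{R}\Big\rceil,\qquad q_1=\Big\lceil\frac{8k}R\Big\rceil,\qquad q_2=135R^2.$$

Choose independent uniformly random maps $\varphi_t:[n]\to[q_1]$ and $\psi_{t,\rho}:[n]\to[q_2]$ for $t\in[T]$ and $\rho\in[R]$. The cells are

$$J(t,\rho,\beta,\gamma)=\{i:\varphi_t(i)=\beta,\ \psi_{t,\rho}(i)=\gamma\}.$$

Since $R=O(k)$, we have $TR=O(k\log n)$ and $q_1q_2=O(kR)$. The number $TRq_1q_2$ of cells is therefore as claimed.

*Step 1 (pairs).* Fix $i\ne i'$, and let $\lambda_t$ count the cells with first index $t$ that contain both. With probability $1/q_1$, the variable $\lambda_t$ is drawn from the binomial law with parameters $R$ and $1/q_2$. Otherwise it is zero. As $2R/q_2\le1$ and $q_1q_2\ge512k$,

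$$\mathbb E\,e^{\lambda_t}\le1+\frac{e^{2R/q_2}-1}{q_1}\le1+\frac{4R}{q_1q_2}\le e^{R/(128k)}.$$

By independence and Markov's inequality, $\sum_t\lambda_t>TR/(64k)$ has probability at most $e^{-TR/(128k)}\le n^{-2}$. Thus, with probability greater than $1/2$,

$$\text{every two distinct indices share at most }TR/(64k)\text{ cells.}\tag{5}$$

*Step 2 (small sets).* Fix $H\subseteq[n]$ with $|H|\le8k$. Let $G_{t,\beta}$ be the set of $\rho$ for which $\psi_{t,\rho}$ is injective on $H\cap\varphi_t^{-1}(\beta)$. Let $G$ be the set of $t$ such that $|G_{t,\beta}|\ge R/2$ for every $\beta$.

The size of $H\cap\varphi_t^{-1}(\beta)$ is binomial with mean at most $R$. It exceeds $3R$ with probability at most $e^{(e-1)R-3R}\le e^{-R}$.

Condition on a map $\varphi_t$ for which this size is at most $3R$. The values $\rho$ fail independently, each with probability at most $\binom{3R}2/q_2\le1/30$. More than half of them fail with probability at most $2^R30^{-R/2}\le e^{-R}$.

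It follows that $\mathbb P(t\notin G)\le2q_1e^{-R}\le16ke^{-R}$, and so

$$\mathbb P(|G|<T/2)\le(64ke^{-R})^{T/2}\le e^{-TR/4}\le n^{-64k}.$$

There are at most $(n+1)^{8k}\le n^{16k}$ sets $H$. We can therefore fix maps that satisfy (5) and have $|G|\ge T/2$ for every such $H$.

*Step 3 (weights).* Let $x\in B(n,k)$. The set $H$ of Lemma 2 has at most $8k$ elements. Give $J(t,\rho,\beta,\gamma)$ the weight $1/(|G|\,|G_{t,\beta}|)$ if $t\in G$ and $\rho\in G_{t,\beta}$, and weight zero otherwise.

An index $i$ lies in exactly one cell for each pair $(t,\rho)$, and that cell has $\beta=\varphi_t(i)$. So the weights at $i$ sum to $1$. Condition (a) holds by injectivity. Every weight is at most $4/(TR)$, so (5) gives (b). Lemma 2 completes the proof. □

The bounds need not have equal widths.

**Corollary 4.** *Let $n,k\ge2$ and $\Omega=\{(x,x_0):|x_i|\le u_i\ (i\in[n]),\ l_0\le x_0\le u_0\}$, where $u_0,\dots,u_n>0$ and $l_0\le u_0$. Suppose that fewer than $k$ of the bounds $|x_i|\le u_i$ are active at each point of $K^{n+1}\cap\Omega$. Then*

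$$\operatorname{soc}(K^{n+1}\cap\Omega)=O(k^2\log k\log n).$$

*Proof.* If $k>n$, the original description suffices. Otherwise, assume $u_1\le\dots\le u_n$. The point with $x=(u_1,\dots,u_k,0,\dots,0)$ and $x_0=u_0$ cannot lie in the cone, so $u_0^2<ku_k^2$. Whenever $\|x\|_2\le u_0$, the vector

$$(0,\dots,0,x_k/u_k,\dots,x_n/u_n)\in\mathbb R^n$$

therefore has squared norm at most $k$. Keep the cone and the bounds on $x_0,\dots,x_{k-1}$. Replace the other bounds by requiring this vector to lie in the set $C(\mathcal J)$ of Theorem 3. □

The corollary can be applied separately to each block of (1) that satisfies its assumptions. The equations $Ax=b$ cost nothing, and the objective costs one more cone.

## 4. The Lower Bound Result

In this section, we show that the quadratic dependence on $k$ and the logarithmic dependence on $n$ are both necessary. The proof uses only the zero pattern of (3).

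A *bound* is a pair $f=(i,\sigma)\in[n]\times\{\pm1\}$. A set of bounds is *compatible* if no index $i$ occurs twice.

An *$(n,k)$-system* consists of finitely many cones $K_j$ and a face $\Phi_j(f)$ of $K_j$ for each $j$ and each bound $f$. Each $K_j$ is a second-order cone of dimension at least $2$, a ray, or $\{0\}$, and is given *height* $2$, $1$, or $0$, respectively. Put $\Phi_j(H)=K_j\cap\bigcap_{h\in H}\Phi_j(h)$. We require that

$$H\text{ compatible},\ |H|\le k,\ f\notin H\quad\Longrightarrow\quad\Phi_j(H)\not\subseteq\Phi_j(f)\ \text{ for some }j.\tag{6}$$

Let $\nu$ be the sum of the heights. The *support* of $f$ is $S_f=\{j:\Phi_j(f)\ne K_j\}$, and its *degree* is $|S_f|$. Only indices $j\in S_f$ can serve in (6). Taking $H=\emptyset$ shows that every degree is positive.

For $k\ge1$, we can *restrict* a system to a bound $g$. We replace $K_j$ by $\Phi_j(g)$, intersect all the faces with it, and delete $g$ and its opposite. Applying (6) to $H\cup\{g\}$ shows that the result is an $(n-1,k-1)$-system. Its total height is at most $\nu-|S_g|$.

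**Lemma 5.** *Every $(n,k)$-system has the following properties.*

*(i) If $k\ge n$, then $\nu\ge2n$.*

*(ii) In general, $\nu\ge\min\{2n,k^2/4\}$.*

*(iii) If $n,k\ge2$, then $\nu\ge\min\{2n,\ k^2\ln n/(27\ln k)\}$.*

*Proof.* (i) We use induction on $n$, the case $n=0$ being trivial. If some bound has degree at least $2$, restrict to it. Otherwise, each bound is supported on exactly one cone, and it suffices to show that no cone supports more bounds than its height.

By (6) with $|H|=1$, the bounds supported on $K_j$ have pairwise incomparable proper faces. So a ray supports at most one bound. Suppose that a second-order cone supports three. Two of them form a compatible set $H$, and $\Phi_j(H)=\{0\}$. This contradicts (6) for the third.

(ii) We use induction on $k$. The cases $k\le1$ and $n=0$ are immediate, so let $k\ge2$.

Suppose first that every degree is at most $k/2$. For each $j$, the face $\Phi_j(H)$ is already determined by at most two members of $H$. If a compatible set $H$ of any size violated the conclusion of (6) for some $f\notin H$, then a subset of size at most $2|S_f|\le k$ would do so too. Hence we have an $(n,n)$-system, and (i) applies.

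Otherwise, some degree is at least $\max\{2,(k+1)/2\}$. Restricting to that bound gives

$$\nu\ge\max\Big\{2,\frac{k+1}2\Big\}+\min\Big\{2n-2,\frac{(k-1)^2}4\Big\}\ge\min\Big\{2n,\frac{k^2}4\Big\}.$$

(iii) We use only the $n$ bounds with $\sigma=+1$, so that all sets are compatible. Discard the cones of height zero, leaving at most $\nu$ cones. Fix

$$\kappa=\lfloor k^2/4\rfloor,\qquad s=\lceil\nu/\kappa\rceil,\qquad W=\sum_{y=0}^s\binom\nu y2^y.$$

Say that $f$ *owns* a set $Y\subseteq S_f$ if there are no bounds $g,h\ne f$, possibly equal to each other, with

$$\Phi_j(g)\cap\Phi_j(h)\subseteq\Phi_j(f)\quad\text{for all }j\in Y.\tag{7}$$

We claim that $Y$ has at most $2^{|Y|}$ owners. Fix an owner $g$, and associate with each owner $f$ the set $Y_f=\{j\in Y:\Phi_j(f)=\Phi_j(g)\}$. Suppose $Y_f=Y_h$ for distinct owners, named so that $f\ne g$. For $j\in Y_f$, inclusion (7) is clear. For $j\in Y\setminus Y_f$, the faces $\Phi_j(g)$ and $\Phi_j(h)$ are distinct and proper, so they meet in $\{0\}$. Thus (7) holds, a contradiction. The map $f\mapsto Y_f$ is therefore injective, which proves the claim.

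Consequently, at most $W$ bounds own a set of size at most $s$. This remains true after restrictions, since they do not increase the number of cones.

Consider such a restricted $(n',k')$-system with $n'>W$, and choose a bound $f$ that owns no set of size at most $s$. If $|S_f|\le s\lfloor k'/2\rfloor$, split $S_f$ into at most $\lfloor k'/2\rfloor$ parts of size at most $s$. Collecting the bounds in (7) over these parts gives a set $H$ that violates (6). Hence $|S_f|>s\lfloor k'/2\rfloor$.

If $n\ge k+W$, we can restrict to such a bound successively for $k'=k,k-1,\dots,2$. This gives

$$\nu>s\sum_{k'=2}^k\lfloor k'/2\rfloor=s\kappa\ge\nu,$$

which is impossible. Thus $n<k+W$. Since $1\le s\le\nu$ and $\nu/s\le k^2/4$,

$$n<k+\sum_{y=0}^s\binom{2\nu}y\le k+\Big(\frac{2e\nu}s\Big)^s\le k+\Big(\frac{ek^2}2\Big)^s\le(2k^2)^s\le k^{3s}.$$

If $s=1$, then $\ln n<3\ln k$, and (iii) follows from (ii). If $s\ge2$, we use $\kappa\ge2k^2/9$ to obtain

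$$\nu>(s-1)\kappa\ge\frac{s\kappa}2\ge\frac{k^2\ln n}{27\ln k}.\qquad\square$$

We can now state the main result.

**Theorem 6.** *There is an absolute constant $c_0$ such that, for all integers $n,k\ge2$,*

$$\min\Big\{n,\ k^2\max\Big\{\frac18,\frac{\ln n}{54\ln k}\Big\}\Big\}\ \le\ \operatorname{soc}(F(n,k))\ \le\ \frac32+\min\{n,\ c_0k^2\ln k\ln n\}.\tag{8}$$

*The lower bound holds for every convex set $C$ with $B(n,k)\subseteq C\subseteq I_n$. Moreover, $\operatorname{soc}(I_n)=n$.*

*Proof.* The upper bound follows from (2) and Theorem 3.

Take a lift of a set $C$ as in the statement. Apply Lemma 1 to $g_f(x)=1-\sigma x_i$ for $f=(i,\sigma)$, and put

$$\Phi_j(f)=\{z\in K_j:\langle z,\eta_j(g_f)\rangle=0\}.$$

For compatible $H$ with $|H|\le k$, the point $x^H=\sum_{(i,\sigma)\in H}\sigma e_i$ lies in $B(n,k)$. We have $g_f(x^H)=0$ exactly when $f\in H$. By (3), $\xi_j(x^H)\in\Phi_j(H)$ for all $j$, whereas for $f\notin H$ some $\xi_j(x^H)$ lies outside $\Phi_j(f)$.

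This is an $(n,k)$-system with $\nu=2N+p$, so Lemma 5 gives the lower bound for $C$. It holds for $F(n,k)$ because that set projects onto $B(n,k)$. Finally, $I_n=B(n,n)$, and Lemma 5(i) shows that its usual description is optimal. □

## 5. Approximate Formulations

In this section, the bounds may be exceeded by a given factor. We first show that this makes the dependence on $k$ linear.

**Theorem 7.** *For integers $n,k\ge2$ and $0<\varepsilon\le1$, there is a convex set $C$ with $B(n,k)\subseteq C\subseteq(1+\varepsilon)I_n$ and $\operatorname{soc}(C)=O(\varepsilon^{-2}k\log n)$.*

*Proof.* Put $d=\lceil1/\varepsilon\rceil+1$, $w=\lceil\log_2(2n)\rceil$ and $L=(d-1)w$. Choose $dw$ independent uniformly random maps $[n]\to[6dk]$, and take their $6d^2kw$ fibers as cells. Each index lies in $dw$ cells.

For a set $H$ of size $h\le k$, reveal the $hdw$ values on $H$ one at a time. Each falls in a cell already met with conditional probability at most $1/(6d)$. The probability of at least $hw$ such repetitions is at most

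$$\binom{hdw}{hw}(6d)^{-hw}\le(e/6)^{hw}\le(2n)^{-h}.$$

Since $\sum_{h=1}^kn^h(2n)^{-h}<1$, we can fix the maps so that every $H$ with $|H|\le k$ meets at least $L|H|$ cells. By Hall's theorem, each member of such an $H$ can be assigned $L$ cells containing it, with no cell assigned twice. Fix an assignment for each $H$.

Let $C$ consist of the sums $\sum_Ja_J$, where $a_J$ is supported in $J$ and $\|a_J\|_2\le1/L$. The coordinates of its points have absolute value at most $dw/L\le1+\varepsilon$.

Let $x\in B(n,k)$. The polytope $\{y\in[0,1]^n:\sum_iy_i\le k\}$ has integral vertices. So there is a random set $H$ with $|H|\le k$ and $\mathbb P(i\in H)=x_i^2$. If $\theta_{J,i}$ is the probability that $J$ is assigned to $i$, then

$$\theta_{J,i}\le x_i^2,\qquad\sum_J\theta_{J,i}=Lx_i^2,\qquad\sum_i\theta_{J,i}\le1.$$

Put $a_J(i)=\theta_{J,i}/(Lx_i)$, or $0$ if $x_i=0$. These vectors sum to $x$, and $\|a_J\|_2^2\le L^{-2}\sum_i\theta_{J,i}\le L^{-2}$. □

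Zero patterns give no lower bound for approximations, so we use singular values. A function $M(x,y)$ on a product of finite probability spaces is the kernel of an operator between their $L^2$ spaces. Write $\|M\|_*$ for the sum of its singular values and $\|M\|_2=(\mathbb EM^2)^{1/2}$.

**Lemma 8.** *Let $C$ be as in Lemma 1, with a lift over $N$ cones and $p$ half-lines. Let $x,y$ be independent, symmetric, finitely supported random vectors. Suppose that $x\in C$ and that $\langle z,y\rangle\ge-1$ for all $z\in C$. Then $S(x,y)=\langle x,y\rangle$ satisfies*

$$\|S\|_*^2\le(N+p/4)\,(1+\|S\|_2^2).\tag{9}$$

*Proof.* Lemma 1 gives $1+S=\sum_jM_j$, where $M_j(x,y)=\langle\xi_j(x),\eta_j(y)\rangle\ge0$. Let $\xi_j^o(x)=(\xi_j(x)-\xi_j(-x))/2$, and define $\eta_j^o$ in the same way. Taking the part that is odd in both variables gives

$$S=\sum_jM_j^o,\qquad M_j^o=\langle\xi_j^o,\eta_j^o\rangle.$$

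Fix $j$ and omit it from the notation. Since $\langle\xi(x),\xi(-x)\rangle\ge0$, we have $\mathbb E\|\xi^o\|_2^2\le\frac12\mathbb E\|\xi\|_2^2$, and likewise for $\eta$. The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms, so

$$\|M^o\|_*\le\tfrac12\big(\mathbb E\|\xi\|_2^2\ \mathbb E\|\eta\|_2^2\big)^{1/2}.\tag{10}$$

For a half-line, this says $\|M^o\|_*\le\frac12\|M\|_2$.

For a second-order cone, we claim that $\|M^o\|_*\le\|M\|_2$. By continuity, we may assume that all values of $\xi$ are interior points. Then $\mathbb E\langle\xi,z\rangle^2$ is coercive on the hyperboloid $z_0=(1+\|\bar z\|_2^2)^{1/2}$ and has a minimizer there.

A hyperbolic rotation $\Gamma$ sends $(0,1)$ to this minimizer. It is a symmetric matrix that maps both the cone and the hyperboloid onto themselves. Replace $(\xi,\eta)$ by $(\Gamma\xi,\Gamma^{-1}\eta)$, which changes neither $M$ nor $M^o$. The minimizer is now $(0,1)$, and stationarity gives $\mathbb E[\xi_0\bar\xi]=0$. Hence

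$$\mathbb E_x[\xi_0(x)M(x,y)]=\eta_0(y)\,\mathbb E\xi_0^2.$$

By the Cauchy–Schwarz inequality, $\mathbb E\xi_0^2\ \mathbb E\eta_0^2\le\|M\|_2^2$. As $\|\xi\|_2^2\le2\xi_0^2$ and $\|\eta\|_2^2\le2\eta_0^2$, the claim follows from (10).

Summing over $j$ and using Cauchy–Schwarz again gives $\|S\|_*^2\le(N+p/4)\sum_j\|M_j\|_2^2$. Since the $M_j$ are nonnegative and $\mathbb ES=0$,

$$\sum_j\|M_j\|_2^2\le\|1+S\|_2^2=1+\|S\|_2^2.\qquad\square$$

**Theorem 9.** *Let $n,k$ be positive integers and $D\ge1$. If $B(n,k)\subseteq C\subseteq DI_n$, then every lift of $C$ satisfies*

$$N+\frac p4\ge\frac{\min\{n,k\}}{D^2+1}.$$

*In particular, for $1\le N\le n$, let $D_*$ be the infimum of the factors $D$ for which some $C$ with $I_n\subseteq C\subseteq DI_n$ has a lift of cost at most $N$. Then*

$$\sqrt{n/N-1}\le D_*\le\sqrt{\lceil n/N\rceil}.$$

*Proof.* Projecting onto $\min\{n,k\}$ coordinates reduces the first claim to the case $I_n\subseteq C\subseteq DI_n$. Take $x$ uniform on $\{\pm1\}^n$ and $y$ uniform on $\{\pm e_i/D:i\in[n]\}$. The kernel $S$ has $n$ nonzero singular values, all equal to $1/(D\sqrt n)$. Thus (9) reads

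$$n/D^2\le(N+p/4)(1+D^{-2}),$$

which proves both lower bounds.

For the upper bound, split $[n]$ into $N$ blocks $J$ of size at most $\lceil n/N\rceil$, and impose $\|x_J\|_2^2\le|J|$ on each block. □

So this product of balls is asymptotically optimal among all lifts as $n/N\to\infty$. Lemma 8 also gives a version of John's theorem in which the number of cones replaces the dimension.

**Theorem 10.** *Let $C=-C$ be a compact convex set with nonempty interior that has a lift over $N$ cones and $p$ half-lines. Then there is a centered ellipsoid $E$ with*

$$E\subseteq C\subseteq\sqrt{2N+p/2}\ E.$$

*Proof.* Let $C^\circ$ be the polar of $C$. On positive definite matrices, consider the convex function

$$P\mapsto\max_{x\in C}x^TPx+\max_{y\in C^\circ}y^TP^{-1}y.$$

It tends to infinity with $\|P\|+\|P^{-1}\|$, so it has a minimizer. After a linear change of coordinates, the minimizer is the identity.

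By the subdifferential rule for maxima and Carathéodory's theorem, there are finitely supported random vectors $x$ and $y$, taking values of largest norm in $C$ and $C^\circ$, such that

$$\mathbb Exx^T=\mathbb Eyy^T=:\Sigma.$$

We may take them independent and symmetric. With $\tau=\operatorname{tr}\Sigma$, both $C$ and $C^\circ$ lie in the ball of radius $\sqrt\tau$. Therefore the ball $E$ of radius $1/\sqrt\tau$ satisfies $E\subseteq C\subseteq\tau E$.

The operator with kernel $S=\langle x,y\rangle$ has the form $UV^*$ with $U^*U=V^*V=\Sigma$. Its nonzero singular values are the nonzero eigenvalues of $\Sigma$, so $\|S\|_*=\tau$. Since $|S|\le1$, inequality (9) gives $\tau^2\le2N+p/2$. □

The cube attains this bound for $N=0$ and even $p$. For $p=0$, it shows that the factor cannot be lowered below $\sqrt N$.

The square root does not follow from the barrier parameter alone. Consider the body of $r\times r$ off-diagonal blocks of positive semidefinite matrices of order $2r$ with unit diagonal. It has a semidefinite lift with barrier parameter $2r$, lies in the cube, and contains all rank-one sign matrices. Averaging over those matrices shows that any centered ellipsoid $\{z:z^TPz\le1\}$ containing it has $\operatorname{tr}P\le1$. Such an ellipsoid reaches at least $r$ in some coordinate, so the factor for this body is at least $r$.

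## 6. Conclusion

For the sets (2) with $n,k\ge2$, the number of cones needed for the bounds is governed by the number $k$ of bounds that can be active together. An exact formulation needs $\min\{n,k^2\log n\}$ cones, up to a factor $O(\log k)$ in either direction, and at least $n$ cones when $k^2\ge8n$. At a fixed relative accuracy, $O(k\log n)$ cones suffice.

These results concern the number of cones only. The constructions are probabilistic, have large constants, and increase the number of variables, so we claim no gain in running time. Two questions remain open here: closing the factor $\log^2k$ in (8), and treating boxes that are not symmetric about the axis of the cone.
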